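# Market clearing with transaction costs and without semimartingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proportional transaction costs make optimal investment possible for prices that are not semimartingales. We ask which of these prices can clear a market. The price is continuous, cost rates are constant, and investors are price takers with convex, strictly monotone and continuous risk functionals whose solvency constraints do not bind. They may form a continuum and hold private information, but they agree on null sets.

We show that wherever a buyer meets a seller, every local scaling limit of the price is a local martingale. In the fractional Black–Scholes model with $H\ne1/2$, aggregate purchases and sales are mutually singular, so no equilibrium has trade before the horizon. For a regular class of Gaussian moving averages with kernel $\varphi$ and common Brownian information, an equilibrium with trade exists if and only if $\int_{0+}s\,(\varphi'/\varphi)^2\,ds<\infty$, when investors may enter over time. This condition admits non-semimartingales.

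**Key Words:** transaction costs – equilibrium – fractional Brownian motion – no-trade theorem

**JEL Classification:** D53, G12, G14

**Mathematics Subject Classification (2020):** 91G15, 91B50, 60G22, 60G44

## 1 Introduction

In a frictionless market, a locally bounded price that allows no free lunch is a semimartingale [DS94]. Guasoni [Gua02] showed that under proportional transaction costs optimal strategies exist for a much larger class of prices.

Geometric fractional Brownian motion became the leading example. It is free of arbitrage at every positive cost [Gua06] and has consistent price systems [GRS08]. Its utility maximization problems have solutions and shadow prices [CS17, CPSY18]. Consistent price systems also exist for all nontrivial continuous Brownian moving averages [Chy08], and for all sticky continuous prices [BPS15].

These results concern a single investor, who finds a counterparty whenever she wishes. Equilibrium models with transaction costs, such as those of Vayanos [Vay98], Weston [Wes18], and Gonon, Muhle-Karbe and Shi [GMS21], require the counterparty to optimize too, but their prices are semimartingales. It is therefore natural to ask whether the new prices survive market clearing. A consistent price system makes it optimal for some investor to do nothing, so the question is whether they survive *with trade*.

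We consider a continuous price and a measure space of price-taking investors. Each has her own filtration, entry time, endowment, constant cost rate and risk functional. We assume that risk functionals are convex, strictly decreasing and continuous near the optimum, and that solvency constraints do not bind (Definition 2.2). In this setting we prove three results.

The first is that martingales reappear at small scales (Theorem 4.1). Seen from a matched trade, every scaling limit of the subsequent price is a local martingale. If the price has no interval of constancy, the directions of its successive small moves converge to independent tosses of a fair coin. This is a local form of Samuelson's principle [Sam65]. It holds under the physical measure, and at scales far below the bid-ask spread.

The second is that transaction costs do not make the fractional Black–Scholes model compatible with trade (Theorem 5.1). For $H\neq1/2$, aggregate purchases and sales are mutually singular, whatever the endowments and information of the investors.

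The third locates the boundary for Gaussian moving averages whose kernel $\varphi$ is regular at the origin (Theorem 5.5). Suppose that all investors observe the driving Brownian motion. By Knight's theorem [Kni92], the price is a semimartingale with nonzero martingale part exactly when $\int_{0+}(\varphi'/\varphi)^2ds<\infty$. We show that it supports an equilibrium with trade exactly when

$$\int_{0+}s\left(\frac{\varphi'(s)}{\varphi(s)}\right)^2ds<\infty .$$

The equilibria that we construct have a continuum of logarithmic investors, who enter over time and hold different but equivalent beliefs.

The idea is that the spread penalizes trading, but not the postponement of a trade that will be made anyway. A buyer must expect no gain from waiting, and neither may a seller. They evaluate waiting under different measures, but equivalent measures are almost indistinguishable just after a stopping time.

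For one investor, this first-order condition is familiar. It reflects the link between singular control and optimal stopping [KS84], and the fact that a shadow price equals the ask at purchases [CK96]. We derive it directly, since shadow prices are not available in our generality. Our use of Snell envelopes inside the spread follows Jouini and Kallal [JK95]. Controlling fractional Brownian motion at all times by a union bound over many scales is an idea used by Peyre [Pey17]. The new step is to confront the conditions of buyers and sellers, and to determine when they are compatible.

Section 2 sets up the model, and Section 3 derives the timing condition. Section 4 proves the theorem on martingale limits. Section 5 treats fractional Brownian motion, constructs equilibria, and proves the integral test.

## 2 The market model

We fix a complete probability space $(\Omega,\mathcal F,P)$ and a horizon $T$. The riskless asset has price 1. The risky asset has a continuous, strictly positive price $X$, and we set $X_t=X_T$ for $t>T$.

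**Definition 2.1.** An *investor* is described by:

i) a filtration $(\mathcal F_t)_{t\le T}$ in $\mathcal F$, satisfying the usual conditions, to which $X$ is adapted;

ii) a stopping time $\iota\le T$ at which she enters, with $\mathcal F_\iota$-measurable endowments $c$ in cash and $\theta^\circ$ in shares;

iii) a cost rate $k\in(0,1)$;

iv) a decreasing risk functional $\rho:L^0_+(\mathcal F_T)\to[-\infty,\infty]$.

A *strategy* is a pair $(L,M)$ of nonnegative, adapted, increasing cadlag processes, null before $\iota$, with $L_{0-}=M_{0-}=0$. They count the shares bought and sold. With $\theta=\theta^\circ+L-M$, the liquidation value at $t\in[\iota,T]$ is

$$V_t=c-(1+k)\int_{[0,t]}X\,dL+(1-k)\int_{[0,t]}X\,dM+\theta_tX_t-k|\theta_t|X_t .$$

As in [Gua02], a strategy is *admissible* if $V\ge0$, and *optimal* if it minimizes $\rho(V_T)$ among admissible strategies. Liabilities are included in $\rho$.

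**Definition 2.2.** An optimal strategy is *regular* if:

i) $\inf_{\iota\le t\le T}V_t>0$ a.s.;

ii) on $I=\{\xi:V_T/2\le\xi\le2V_T\}$, the functional $\rho$ is finite, convex, and continuous along increasing sequences;

iii) $\rho(\xi')<\rho(\xi)$ whenever $\xi,\xi'\in I$, $\xi'\geq\xi$ and $P(\xi'>\xi)>0$.

**Remark 2.3.** Conditions ii) and iii) hold for logarithmic and power utility, under any belief equivalent to $P$, when the optimal value is finite. Condition i) rules out trades forced by the solvency constraint. Czichowsky, Peyre, Schachermayer and Yang [CPSY18] show that utility maximizers with Inada utilities stay away from this constraint in the fractional Black–Scholes model.

**Definition 2.4.** An *economy* is a $\sigma$-finite measure space $(A,\mathcal A,da)$ of investors, each following a regular optimal strategy $(L^a,M^a)$. We require that $L^a_t$ and $M^a_t$ be measurable in $(a,\omega)$, and that the aggregates

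$$\bar L_t=\int_AL^a_t\,da,\qquad\bar M_t=\int_AM^a_t\,da$$

be finite. The economy is an *equilibrium* if $\bar L=\bar M$ on $[0,T)$. This common process is its *volume*, and the equilibrium *has trade* if the volume is not indistinguishable from zero.

The final liquidation at $T$ does not count as trade. To cover also markets that clear only in part, we consider the measures

$$\mu^L=P(d\omega)\,d\bar L_t,\qquad\mu^M=P(d\omega)\,d\bar M_t\qquad\text{on }\Omega\times[0,T).$$

**Definition 2.5.** A *law of matched trades* is a probability $\nu$ on $\Omega\times[0,T)$ that is absolutely continuous with respect to both $\mu^L$ and $\mu^M$.

Such a law exists if and only if $\mu^L$ and $\mu^M$ are not mutually singular. In particular, it exists in every equilibrium with trade.

For $\ell\ge0$, let $\tau^a_\ell=\inf\{t:L^a_t>\ell\}\wedge T$. A change of variable and Tonelli's theorem give, for measurable $\psi\geq0$,

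$$\int\psi\,d\mu^L=\int_A\int_0^\infty E\big[\psi_{\tau^a_\ell}1_{\{\tau^a_\ell<T\}}\big]\,d\ell\,da, \tag{1}$$

and similarly for $\mu^M$.

## 3 Timing of optimal strategies

In this section we fix one investor and work in her filtration.

**Definition 3.1.** A stopping time $\tau\le T$ is a *buying time* if there are a probability $Q\sim P$ and a stopping time $\tau'\in[\tau,T]$, with $\tau'>\tau$ on $\{\tau<T\}$, such that

$$E_Q[X_\sigma\mid\mathcal F_\tau]\ge X_\tau\qquad\text{for all stopping times }\sigma\in[\tau,\tau']. \tag{2}$$

It is a *selling time* if the same holds with the reverse inequality.

The time $\tau'$ can always be decreased, as long as it remains larger than $\tau$. Neither notion involves the cost rate or the preferences.

**Proposition 3.2.** *Let $(L,M)$ be a regular optimal strategy. For almost every $\ell\ge0$, the time $\tau_\ell=\inf\{t:L_t>\ell\}\wedge T$ is a buying time, and $\inf\{t:M_t>\ell\}\wedge T$ is a selling time.*

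We treat purchases; the proof for sales is symmetric. For $n\ge1$ set

$$\zeta=\zeta_n=\inf\{t:\ X_t+L_t>n,\ \text{ or }\ t\ge\iota\text{ and }V_t<1/n\}\wedge T .$$

These times increase, and almost surely equal $T$ for large $n$. Let $\mathcal D$ be the convex set of adapted, increasing cadlag processes $L'$ with $0\le L'\le L$ and $L'=L$ on $[\zeta,T]$. Each $L'\in\mathcal D$ postpones some purchases, and saves the amount

$$\Gamma(L')=(1+k)\int_{[0,T]}X\,d(L-L').$$

**Lemma 3.3.** *There is $Q\sim P$ such that $E_Q[\Gamma(L')]\le0$ for all $L'\in\mathcal D$.*

*Proof.* If $\zeta\le\iota$, then $L'=L$. Otherwise $d(L-L')$ has total variation at most $2n$ and is carried by $[\iota,\zeta]$, where $X\le n$. Put $r=1/(2n)$ and $\varepsilon=1/(12n^3)$. Replacing $L$ by $(1-\varepsilon)L+\varepsilon L'$ changes the liquidation value by at most $6n^2\varepsilon=r$, so solvency is preserved before $\zeta$. The saving $y=\varepsilon\Gamma(L')$ satisfies $|y|\le r$.

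At $\zeta$, after completing the postponed purchases, the investor holds her original portfolio of time $\zeta-$, plus $y$ in cash. On $\{y<0\}$ we have $V_{\zeta-}\ge1/n$, and she covers the loss by liquidating the fraction $g=y^-/V_{\zeta-}\le ny^-\le1/2$ of that portfolio. Elsewhere set $g=0$. From $\zeta$ on, she executes $1-g$ times her original trades. This strategy is admissible, and its terminal value is

$$(1-g)V_T+y^+\ \ge\ \Psi(y):=V_T+(1\wedge V_T)\,y^+-nV_T\,y^- .$$

The map $\Psi$ is concave and strictly increasing, and sends the ball of radius $r$ in $L^\infty(\mathcal F_T)$ into $I$. Hence $\Phi=\rho\circ\Psi$ is convex and bounded on this ball, and therefore continuous at 0.

By optimality, $0$ minimizes $\Phi$ over the convex set $\varepsilon\Gamma(\mathcal D)$. The Hahn–Banach theorem yields $\pi\in(L^\infty)^*$ such that $\pi\le0$ on $\Gamma(\mathcal D)$ and $\Phi(y)\ge\Phi(0)-\pi(y)$ on the ball. For $F\in\mathcal F_T$ with $P(F)>0$, it follows that

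$$0<\Phi(0)-\Phi(r1_F)\le r\,\pi(1_F)\le\Phi(-r1_F)-\Phi(0).$$

The right-hand side tends to 0 as $F\downarrow\emptyset$. So $\pi$ is a countably additive measure equivalent to $P$, and $Q$ is its normalization. $\square$

*Proof of Proposition 3.2.* Let $X'_t=X_{t\wedge\zeta}\wedge n$, and let $U$ be its lower Snell envelope under $Q$:

$$U_\tau=\operatorname*{ess\,inf}_{\sigma\ge\tau}E_Q[X'_\sigma\mid\mathcal F_\tau].$$

Since $X'$ is bounded and continuous, $U$ is a cadlag submartingale and the infimum is attained at $D_\tau=\inf\{s\ge\tau:U_s=X'_s\}$ (see [ElK81]). Also $D_t\le\zeta$ for $t\leq\zeta$.

Moving each purchase made at $t<\zeta$ to the time $D_t$ defines an element $L'\in\mathcal D$. Lemma 3.3 gives

$$0\ge E_Q[\Gamma(L')]=(1+k)\int_0^\infty E_Q\big[(X_{\tau_\ell}-U_{\tau_\ell})1_{\{\tau_\ell<\zeta\}}\big]\,d\ell .$$

The integrand is nonnegative. Thus, for almost every $\ell$ and all $n$, we have $U_{\tau_\ell}=X_{\tau_\ell}$ on $\{\tau_\ell<\zeta_n\}$. On this event, (2) holds with $\tau'=\zeta_n$ and the measure $Q_n$ of the lemma.

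Let $Z^n$ be the density process of $Q_n$, and set $\zeta_0=0$. On $\{\zeta_{n-1}\le\tau_\ell<\zeta_n\}$ take $\tau'=\zeta_n$ and the density $Z^n_T/Z^n_{\tau_\ell}$. On $\{\tau_\ell=T\}$ take the density 1. Then $\tau_\ell$ is a buying time. $\square$

**Corollary 3.4.** *If an economy has finitely many investors with a common filtration, and $\bar L$ is strictly increasing, then $X$ is a semimartingale.*

*Proof.* Fix $n$, and let $S$ be the maximum of the investors' Snell envelopes. It is a semimartingale. Before $\min_a\zeta^a_n$ we have $S\le X$, with equality $d\bar L$-almost everywhere, hence everywhere by right continuity. These times eventually equal $T$. $\square$

## 4 Martingale limits at matched trades

With a continuum of investors, the price need not be a semimartingale even if trading never stops (Section 5.3). The following property remains.

For $t<T$ and $\varepsilon>0$, set $\sigma_0=t$ and

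$$\sigma_j=\inf\{s\ge\sigma_{j-1}:|X_s-X_{\sigma_{j-1}}|=\varepsilon\}\wedge T,\qquad\chi^\varepsilon_j=\frac{X_{\sigma_j}-X_{\sigma_{j-1}}}{\varepsilon}.$$

**Theorem 4.1.** *Let $\nu$ be a law of matched trades in an economy.*

*i) Let $\delta_n\downarrow0$, and let $w^n$ be strictly positive continuous processes, adapted to the filtration of $X$. Let $\Pi_n$ be the law under $\nu$ of*

$$\xi^n_s=\frac{X_{t+\delta_ns}-X_t}{w^n_t},\qquad s\in[0,1].$$

*If a sequence $\Pi'_n\in\operatorname{conv}(\Pi_n,\Pi_{n+1},\dots)$ converges weakly on $C[0,1]$, its limit is the law of a continuous local martingale.*

*ii) Suppose that $X$ has almost surely no interval of constancy in $[0,T]$. As $\varepsilon\downarrow0$, the law of $(\chi^\varepsilon_j)_{j\ge1}$ under $\nu$ converges to that of independent symmetric signs.*

The proof uses tests that every investor can carry out, whatever her information. A *waiting rule* is a pair of measurable processes $g_t\ge0$ and $\sigma_t\in[t,T]$ such that, for every investor and each of her stopping times $\tau$, the variable $g_\tau$ is $\mathcal F_\tau$-measurable and $\sigma_\tau$ is a stopping time.

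**Lemma 4.2.** *Let $(g^n,\sigma^n)$ be waiting rules and $K$ a constant. Suppose that almost surely, for all $t$, we have $\sigma^n_t\to t$ and $g^n_t|X_s-X_t|\le K$ for $s\in[t,\sigma^n_t]$. Then $G^n_t=g^n_t(X_{\sigma^n_t}-X_t)$ satisfies $\int G^n\,d\nu\to0$.*

*Proof.* Let $\tau$ be a buying time of some investor, and let $\eta\ge0$ be bounded and $\mathcal F$-measurable. We claim that

$$\liminf_nE[\eta\,G^n_\tau]\ge0. \tag{3}$$

Take $Q$ and $\tau'$ as in (2). Let $\eta_s=E[\eta\mid\mathcal F_s]$, and let $Z$ be the density process of $Q$ divided by its value at $\tau$. Write $s_n=\sigma^n_\tau$ and $\tilde G^n=g^n_\tau(X_{s_n\wedge\tau'}-X_\tau)$. Then

$$E[\eta\,G^n_\tau]=E[\eta_{s_n}G^n_\tau],\qquad E[\eta_\tau Z_{s_n\wedge\tau'}\tilde G^n]\ge0 .$$

By right continuity, $\eta_{s_n}\to\eta_\tau$ and $Z_{s_n\wedge\tau'}\to1$ almost surely. The latter convergence holds in $L^1$ by Scheffé's lemma. The variables $G^n_\tau$ and $\tilde G^n$ are bounded by $K$ and eventually coincide. This proves (3).

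Now let $\psi\geq0$ be bounded and $\mu^L$-integrable. Formula (1), Proposition 3.2, inequality (3) and Fatou's lemma give $\liminf_n\int\psi G^nd\mu^L\ge0$. By truncation, the same holds for $\psi=d\nu/d\mu^L$. Hence $\liminf_n\int G^nd\nu\ge0$. The same argument for sellers gives $\limsup_n\int G^nd\nu\le0$. $\square$

*Proof of Theorem 4.1.* i) Denote the limit by $\Pi$ and the canonical process by $x$. Let $\kappa=\inf\{s:|x_s|\ge K\}\wedge1$. Fix $s<u$ and $F\in\sigma(x_r:r\le s)$, and consider the stopping time $S=\kappa\wedge(u1_F+s1_{F^c})$.

Apply Lemma 4.2 with $g^n=1/w^n$ and $\sigma^n_t=(t+\delta_nS(\xi^n))\wedge T$. Subtracting the result for $F=\emptyset$, we obtain

$$\int1_F\,(x_{\kappa\wedge u}-x_{\kappa\wedge s})\,d\Pi_n\to0 .$$

By uniform approximation, $1_F$ can be replaced by any bounded continuous function of $(x_r)_{r\le s}$. Also $\Pi_n$ can be replaced by $\Pi'_n$. For all but countably many $K$, the map $\kappa$ is $\Pi$-almost surely continuous. For these $K$ we can pass to the limit, and $x_{\kappa\wedge\cdot}$ is a $\Pi$-martingale.

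ii) We have $|X-X_t|\le j\varepsilon$ on $[t,\sigma_j]$. As $X$ has no interval of constancy, $\sigma_j\to t$ when $\varepsilon\to0$, and eventually $\chi^\varepsilon_j\in\{-1,1\}$.

Let $F^\varepsilon$ be the event that $\chi^\varepsilon_1,\dots,\chi^\varepsilon_{j-1}$ equal given signs. Take $g=1/\varepsilon$, and wait until $\sigma_j$ on $F^\varepsilon$ and until $\sigma_{j-1}$ otherwise. Compare this with the rule that always waits until $\sigma_{j-1}$. Lemma 4.2 gives $\int1_{F^\varepsilon}\chi^\varepsilon_j\,d\nu\to0$. By induction, each string of $j$ signs has limiting probability $2^{-j}$. $\square$

**Remark 4.3.** Lemma 3.3 postpones trades in one asset only. Theorem 4.1 therefore applies, with the same proof, to each asset in a market where finitely many assets with continuous prices are traded against cash.

## 5 Examples and Counterexamples

### 5.1 The fractional Black–Scholes model

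**Theorem 5.1.** *Let $X_t=X_0\exp(rt+vB_t)$ on $[0,T]$, where $X_0,v>0$ and $r$ are constants, and $B$ is a fractional Brownian motion with Hurst index $H\ne1/2$. In every economy, $\mu^L$ and $\mu^M$ are mutually singular. In particular, no equilibrium has trade.*

At a fixed time, the scaling limit of $B$ is $B$ itself. But investors choose their times, and may use information about the future. We need estimates that hold at all times at once.

Let $b^{t,n}_s=2^{nH}(B_{t+2^{-n}s}-B_t)$ for $s\in[0,1]$. Write $|x|_\alpha$ for the $\alpha$-Hölder seminorm on $[0,1]$. Let $q_J(x)$ be the Euclidean norm of the vector of increments of $x$ over $J$ equal subintervals of $[1/2,1]$.

**Lemma 5.2.** *Let $B$ be a fractional Brownian motion on $[0,T+1]$, and let $0<\alpha<H$. There are constants $C,c>0$ such that, for each $J\ge1$, almost surely for all large $N$ and all $t\in[0,T]$,*

$$\frac1N\sum_{n=N+1}^{2N}|b^{t,n}|_\alpha\le C,\qquad\#\big\{n\in(N,2N]:q_J(b^{t,n})<cJ^{1/2-H}\big\}\le\frac N2 . \tag{4}$$

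*Proof.* Choose $\beta\in(\alpha,H)$ and an integer $p\ge3/(\beta-\alpha)$. As $B$ is $\beta$-Hölder, for $|t-t'|\le2^{-pN}$ and $n\le2N$ we have

$$|b^{t,n}-b^{t',n}|_\alpha\le C(\omega)\,2^{2N}|t-t'|^{\beta-\alpha}\le C(\omega)\,2^{-N}.$$

Up to doubling $C$ and halving $c$, it suffices to consider a grid of mesh $2^{-pN}$. By the Borel–Cantelli lemma, we need only show that, for fixed $t$, each bound fails with probability at most $2^{-(p+1)N}$.

The increments of $B$ over two intervals of lengths $l'\le l$ have correlation at most $C(l'/l)^{H\wedge(1-H)}$ in absolute value. For $H\le1/2$ this follows from the subadditivity of $|x|^{2H}$. For $H>1/2$ it follows by integrating $|x-y|^{2H-2}$.

The seminorm $|b^{t,n}|_\alpha$ is a supremum of standardized increments over intervals of length $l\le2^{-n}$, multiplied by $\pm(2^nl)^{H-\alpha}$. With $\gamma=(H-\alpha)\wedge(1-H)$, two such variables at levels $n$ and $n'$ have covariance at most

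$$C\Big(2^nl\cdot2^{n'}l'\cdot\frac{l\wedge l'}{l\vee l'}\Big)^\gamma\le C\,2^{-\gamma|n-n'|}.$$

So $\sum_n|b^{t,n}|_\alpha$ is the supremum of a centered Gaussian family with variances at most $C'N$. Its mean is $N\,E|B|_\alpha$. By the Borell–TIS inequality [AT07, Theorem 2.1.1], it exceeds its mean by $yN$ with probability at most $\exp(-y^2N/2C')$. A large $y$ gives the first bound.

For the second, only the law of $B$ matters, so we may use the moving average representation [MVN68]. Given the past of the driving Brownian motion, each increment in $q_J(b^{t,n})$ is Gaussian with variance $s^2=c_1J^{-2H}$, where $c_1>0$ depends only on $H$.

A Gaussian variable $G$ with variance $s^2$ and any mean satisfies $E e^{-G^2/(2\eta s^2)}\le\sqrt\eta$. Successive conditioning and Markov's inequality show that, for $\eta<1/e$,

$$P\big(q_J(b^{t,n})^2\le\eta Js^2\ \big|\ \text{the past at }t+2^{-n-1}\big)\le(e\eta)^{J/2}\le(e\eta)^{1/2}.$$

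Different levels $n$ involve non-overlapping intervals. Hence the probability that this happens for at least $N/2$ levels is at most $2^N(e\eta)^{N/4}$. A small $\eta$, independent of $J$, concludes the proof. $\square$

*Proof of Theorem 5.1.* Suppose that a law of matched trades $\nu$ exists. Take $\delta_n=2^{-n}$ and $w^n_t=vX_t2^{-nH}$. Since $B$ is Hölder of some order larger than $H/2$, expanding the exponential gives $\|\xi^n-b^{t,n}\|_\infty\to0$, $\nu$-almost surely. For $t<T$ and large $n$, only the path on $[0,T]$ is involved, so Lemma 5.2 applies.

By the first bound in (4), the averages $\frac1N\sum_{n=N+1}^{2N}\Pi_n$ are tight, and any limit point $\Pi$ is carried by $\alpha$-Hölder paths. By the second bound and the portmanteau theorem,

$$\Pi\big(q_J<cJ^{1/2-H}\big)\le1/2\qquad\text{for all }J. \tag{5}$$

By Theorem 4.1, $\Pi$ is the law of a continuous local martingale starting at 0.

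If $H>1/2$, choose $\alpha>1/2$. The local martingale then has zero quadratic variation and vanishes, contradicting (5). If $H<1/2$, then $q_J^2$ converges in $\Pi$-probability to the finite quadratic variation on $[1/2,1]$, while $J^{1/2-H}\to\infty$. This again contradicts (5). $\square$

Thus, in this model, every trade of an optimizing investor needs a counterparty outside the class of Definition 2.2, such as a passive dealer.

### 5.2 Construction of equilibria

We next give a converse to Proposition 3.2. We fix a filtration in which all local martingales are continuous. We assume that $X$ has no interval of constancy, and that it has consistent price systems for all small costs:

**(CPS)** For each $j\ge1$ there are $Q^j\sim P$ and a $Q^j$-martingale $S^j$ with $(1+1/j)^{-1}\le S^j/X\le1+1/j$.

**Proposition 5.3.** *Under these assumptions, let $\tau<T$ be both a buying and a selling time, and let $k\in(0,1)$. There are two investors entering at $\tau$, with cost rate $k$, logarithmic utility, beliefs equivalent to $P$, and share endowments $-1$ and $1$, with the following regular optimal strategies. The first buys one share at $\tau$, the second sells one share at $\tau$, and neither trades again.*

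*Proof.* Take $Q$ and $\tau'$ as in (2). Decrease $\tau'$ so that it also serves for the selling property, and so that $X/X_\tau\le2$ on $[\tau,\tau']$. The lower Snell envelope of $X/X_\tau$ on this interval starts at 1. Its martingale part $N$ is continuous, with $N_\tau=1$ and $N\le X/X_\tau$. We compute its bracket from time $\tau$.

Let $\sigma=\inf\{s\ge\tau:\langle N\rangle_s>0\}\wedge\tau'$. On $[\tau,\sigma]$ we have $X\ge X_\tau$, and the selling property forces $X=X_\tau$ there. Hence $\sigma=\tau$. Define

$$S=(1+k)X_\tau\,(N-\langle N\rangle),$$

and decrease $\tau'$ so that $\langle N\rangle\le1$ and $S\ge X$ on $[\tau,\tau']$. Then $S_\tau=(1+k)X_\tau$ and $X\le S<(1+k)X$ on $(\tau,\tau']$. By Girsanov's theorem, $S$ is a local martingale on $[\tau,\tau']$ under an equivalent probability.

Let $j$ be the least integer with $(1+1/j)^2S_{\tau'}<(1+k)X_{\tau'}$ and $(1+1/j)^{-2}>1-k$. It is $\mathcal F_{\tau'}$-measurable. After $\tau'$, set $S_t=S_{\tau'}S^j_t/S^j_{\tau'}$, and use the conditional density of $Q^j$ given $\mathcal F_{\tau'}$. We obtain $P'\sim P$ under which $S$ is a local martingale on $[\tau,T]$, lying between $(1-k)X$ and $(1+k)X$.

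Give the buyer $\theta^\circ=-1$, $c=1+S_\tau$ and $\rho(\xi)=-E_{P'}[\log\xi]$. For any admissible strategy, integration by parts yields

$$0\le V_t\le1+\int_\tau^t\theta_{s-}\,dS_s .$$

Hence $E_{P'}[V_T]\le1$, and $E_{P'}[\log V_T]\le0$ by Jensen's inequality. Buying one share at $\tau$ gives $V\equiv1$, which is optimal and regular.

For the seller, the upper Snell envelope gives $N\ge X/X_\tau$. We repeat the argument with $S=(1-k)X_\tau(N+\langle N\rangle)$, $\theta^\circ=1$ and $c=1-S_\tau$. $\square$

In such a filtration, it suffices to check Definition 3.1 for $Y=\log X$ in place of $X$. For buying times this is Jensen's inequality. For selling times, the upper Snell envelope gives a continuous $Q$-martingale $N\ge Y-Y_\tau$ with $N_\tau=0$. After decreasing $\tau'$, the process $e^N\ge X/X_\tau$ is a bounded martingale under $\mathcal E(-N/2)_{\tau'}\cdot Q$.

### 5.3 The edge of market clearing

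Let $W$ be a two-sided Brownian motion. Let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by its increments on $(-\infty,t]$. We consider $X=e^Y$ on $[0,T]$, where

$$Y_t=\int_{-\infty}^t\big(\varphi(t-u)-\varphi(-u)\big)\,dW_u,\qquad\varphi=0\text{ on }(-\infty,0].$$

**Assumption 5.4.** The kernel $\varphi$ is $C^1$ on $(0,\infty)$, and $\int_1^\infty\varphi'(s)^2ds<\infty$. Near 0 it is strictly positive, and $h(s)=s\varphi'(s)/\varphi(s)$ is monotone, with $h(0+)=H-1/2$ for some $H\in(0,1)$.

One can think of $1/2+h(s)$ as the Hurst index at time scale $s$.

**Theorem 5.5.** *Let Assumption 5.4 hold, and let all investors have the filtration $(\mathcal F_t)$.*

*i) If $\int_{0+}h(s)^2\,\frac{ds}s=\infty$, then $\mu^L$ and $\mu^M$ are mutually singular in every economy.*

*ii) If $\int_{0+}h(s)^2\,\frac{ds}s<\infty$, then for every $k\in(0,1)$ there is an equilibrium with volume $\bar L_t=t$. It consists of a continuum of logarithmic investors with cost rate $k$, who enter over time and have beliefs equivalent to $P$.*

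We first collect some estimates. Fix $0<\beta<H<\beta'<1$. Choose $s_0>0$ so that, on $(0,s_0]$, the kernel is positive and $h$ is monotone, of constant sign, and satisfies $\beta\le1/2+h\le\beta'$. Set

$$w(s)=\varphi(s)\sqrt s,\qquad t_n=2^{-n}s_0,\qquad w_n=w(t_n).$$

Then

$$(r/s)^{\beta'}\le w(r)/w(s)\le(r/s)^\beta\qquad\text{for }r\le s\le s_0. \tag{6}$$

In particular, $E(Y_{t+s}-Y_t)^2\le Cs^{2\beta}$ for small $s$, and we take $Y$ continuous.

Below, $(u_n)$ denotes a nonnegative square-summable sequence that may change from line to line. Convolution with a geometric sequence preserves $\ell^2$. So, by (6), a sum $\sum_{j\ge n}w_ju_j$ is again of the form $w_nu_n$.

For a Brownian motion $B$, the stochastic Fubini theorem gives

$$R_s:=\int_0^s\varphi(s-r)\,dB_r=\varphi(s)B_s-\int_0^s\varphi'(r)(B_s-B_{s-r})\,dr. \tag{7}$$

Fix $\alpha\in(0,1/2)$ with $\alpha+\beta>1/2$, and let $\Lambda_s$ be the $\alpha$-Hölder seminorm of $B$ on $[0,s]$. By (6),

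$$\int_0^s\varphi(r)r^{\alpha-1}dr\le Cw(s)s^{\alpha-1/2}. \tag{8}$$

Thus $\sup_{r\le s}|R_r|\le Cw(s)s^{\alpha-1/2}\Lambda_s$. Using Brownian scaling, and (6) for the second bound, we get

$$\Big\|\sup_{r\le s}|R_r|\Big\|_2\le Cw(s),\qquad\big\|E[R_s\mid B_{r'},\,r'\le r]\big\|_2\le Cw(s)\sqrt{r/s}\quad(r\le s/2). \tag{9}$$

With $B=W_{t+\cdot}-W_t$ in the pathwise formula (7), define the *forecast* $f_t\in C[0,s_0]$ by

$$Y_{t+s}-Y_t=f_t(s)+R_s .$$

The process $(f_t)$ is continuous and adapted, so the same decomposition holds at stopping times. We write $f^*(s)=\max_{[0,s]}|f|$.

Finally, define

$$g_n=\frac{\big|\operatorname{Cov}(R_{t_n}-R_{t_{n+1}},\,B_{t_{n+1}}-B_{t_{n+2}})\big|}{w_n\sqrt{2\pi t_{n+2}}},\qquad\bar f_n=\frac{f(t_n)+f(t_{n+1})}{2w_n}.$$

Let $\mathcal B$ be the Borel set of functions $f\in C[0,s_0]$ such that:

(a) $\liminf_{s\downarrow0}f(s)/(f^*(s)+w(s))\ge0$;

(b) if $f^*=O(w)$ at 0, then $\big((g_n-\bar f_n)^+\big)_n\in\ell^2$.

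The number $g_n$ measures the gain from a simple timing rule at scale $t_n$. Condition (b) says that the forecast rise in the price offsets this gain, up to a square-summable error. The theorem rests on the next two lemmas.

**Lemma 5.6.** *Almost surely on $\{\tau<T\}$, we have $f_\tau\in\mathcal B$ if $\tau$ is a buying time, and $-f_\tau\in\mathcal B$ if $\tau$ is a selling time.*

*Proof.* We work on $\{\tau<T\}$ and measure time from $\tau$, with $\mathcal G_s=\mathcal F_{\tau+s}$. Expectations, probabilities and $L^2$ norms are conditional on $\mathcal G_0$, and constants may be $\mathcal G_0$-measurable. Write $f=f_\tau$ and $y=f+R$.

Let $\tau$ be a buying time, and let $Z$ be the density process of $Q$, normalized by $Z_0=1$. Decrease $\varrho=\tau'-\tau>0$ so that $\varrho\le s_0$, and so that $Z\le2$ and $|y|\le1$ on $[0,\varrho]$. Stop $Z$ at $\varrho$. Since $e^y-1\le y+y^2$ for $|y|\le1$, inequality (2) gives

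$$E[Z_\sigma y_{\sigma\wedge\varrho}]\ge-2E[y^2_{\sigma\wedge\varrho}]\qquad\text{for all stopping times }\sigma\le s_0. \tag{10}$$

For a selling time, the bound $e^y-1\ge y$ gives (10) for $-y$, which corresponds to the pair $(-f,-B)$. So it is enough to deduce $f\in\mathcal B$ from (10).

Let $m(s)=\|\sup_{r\le s}|y_r|\|_2\le f^*(s)+Cw(s)$. For deterministic $s$ we have $Ey_s=f(s)$, and

$$\big|E[Z_sy_{s\wedge\varrho}]-f(s)\big|\le\big(\|Z_s-1\|_2+2P(\varrho<s)^{1/2}\big)\,m(s)=o(m(s)).$$

With (10), this proves (a) along the rationals, and hence by continuity.

To prove (b), suppose that $f^*=O(w)$, so that $m(t_n)\le Cw_n$. Set

$$K_n=Z_{t_n}1_{\{\varrho>t_n\}},\qquad z_n=\|Z_{t_n}-Z_{t_{n+1}}\|_2+P(t_{n+1}<\varrho\le t_n)^{1/2}.$$

Then $(z_n)\in\ell^2$, $\|K_n-K_{n+1}\|_2\le2z_n$, and $K_n\to1$ in $L^2$.

One of the two events $F_n=\{\pm(B_{t_{n+1}}-B_{t_{n+2}})>0\}$ satisfies $E[1_{F_n}(R_{t_n}-R_{t_{n+1}})]=-g_nw_n$. Let $\sigma_n=t_n$ on $F_n$, and $\sigma_n=t_{n+1}$ otherwise.

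By optional sampling, we can replace $Z_{\sigma_n}$ by $Z_{t_n}$ in (10). Split $\{\varrho\le t_n\}$ into the events $\{t_{j+1}<\varrho\le t_j\}$, $j\ge n$. The Cauchy–Schwarz inequality gives

$$\big|E[Z_{t_n}y_{\sigma_n\wedge\varrho}]-E[K_{n+2}\,y_{\sigma_n}]\big|\le2\sum_{j\ge n}z_jm(t_j)+2(z_n+z_{n+1})m(t_n)\le w_nu_n .$$

The right-hand side of (10) is $O(w_n^2)$, so $E[K_{n+2}\,y_{\sigma_n}]\ge-w_nu_n$.

The event $F_n$ has probability $1/2$ and is independent of $\mathcal G_{t_{n+2}}$. Therefore

$$E[K_{n+2}\,y_{\sigma_n}]=w_n(\bar f_n-g_n)\,E[K_{n+2}]+\tfrac12E\big[K_{n+2}(R_{t_n}+R_{t_{n+1}})\big].$$

For $s\in\{t_n,t_{n+1}\}$, telescoping and (9) give

$$\big|E[K_{n+2}R_s]\big|\le\sum_{j\ge n+2}\big|E\big[(K_j-K_{j+1})\,E[R_s\mid\mathcal G_{t_j}]\big]\big|\le Cw_n\sum_{j\ge n+2}z_j2^{-(j-n)/2}\le w_nu_n .$$

Since $E[K_{n+2}]\to1$, condition (b) follows. $\square$

**Lemma 5.7.** *If $\int_{0+}h(s)^2\,ds/s<\infty$, every deterministic $t<T$ is both a buying and a selling time.*

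*Proof.* The hypothesis forces $H=1/2$. Take $\beta=3/8$, $\beta'=3/4$, $\alpha=1/4$ and $s_0\le T-t$. The numbers $h_n=|h(t_n)|$ are square-summable, and $|h|\le h_n$ on $(0,t_n]$. Let $\mathcal G_s=\mathcal F_{t+s}$ and $f=f_t$.

*Step 1: the forecast.* The function $f$ is absolutely continuous, and $f'(s)$ is centered Gaussian with variance $\int_s^\infty\varphi'^2$. For $s\in(t_{j+1},t_j]$, (6) gives

$$t_j\|f'(s)\|_2\le Ct_j\Big(1+\sum_{i\le j}\frac{h_iw_i}{t_i}\Big)\le Cw_j\Big(2^{-j/4}+\sum_{i\le j}h_i2^{-(j-i)/4}\Big)=w_ju_j .$$

Summing over $j\ge n$, we get $\|f^*(t_n)\|_2\le w_nu_n$. Hence $(f^*(t_n)/w_n)\in\ell^2$ almost surely.

*Step 2: the value of timing.* By (7) and integration by parts,

$$D_s:=R_s-\int_0^s\varphi\,dB=\int_0^s\varphi'(r)\big(B_r-B_s+B_{s-r}\big)\,dr .$$

Let $t_j^{1/4}\xi_j$ be the $1/4$-Hölder seminorm of $B$ on $[t_{j+1},t_j]$. The $\xi_j$ are identically distributed with all moments finite, and $\xi_j$ is independent of $\mathcal G_{t_{j+1}}$. By (8), for $s\le t_n$,

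$$|D_s|\le Ch_nw_nt_n^{-1/4}\Lambda_{t_n}\le Ch_nw_n\sum_{j\ge n}2^{-(j-n)/4}\xi_j .$$

From now on, expectations and probabilities are conditional on $\mathcal G_0$. Let $\sigma\le s_0$ be a stopping time, and put $p_n=P(\sigma>t_{n+1})$. For $j\ge n$ and $K=2^{(j-n)/8}$,

$$E[\xi_j1_{\{\sigma>t_{n+1}\}}]\le Kp_n+p_j\,E(\xi_j-K)^+\le2^{(j-n)/8}p_n+C2^{-(j-n)}p_j .$$

As $E R_\sigma=E D_\sigma$ and $w_n\le2^{3(j-n)/4}w_j$, it follows that

$$|ER_\sigma|\le C\sum_nh_nw_np_n+C\sum_jp_jw_j\sum_{n\le j}h_n2^{-(j-n)/2}=\sum_jp_jw_ju_j=E[G(\sigma)], \tag{11}$$

where $G(s)=\sum_jw_ju_j1_{\{s>t_{j+1}\}}$. This function is deterministic and does not depend on $\sigma$. It is increasing, and $(G(t_n)/w_n)\in\ell^2$.

*Step 3: the change of measure.* The sequence $d_n=(f^*(t_n)+G(t_n))/w_n$ is $\mathcal G_0$-measurable and square-summable. Let $\lambda=C_0d_nt_n^{-1/2}$ on $(t_{n+3},t_{n+2}]$ for $n\ge0$, and $\lambda=0$ elsewhere. Then $\int\lambda^2ds<\infty$ almost surely.

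For $s\in(t_{n+1},t_n]$ and $r\in(t_{n+3},t_{n+2}]$, (6) gives $\varphi(s-r)\ge c\,\varphi(t_n)$. So, if $C_0$ is large enough,

$$\int_0^s\varphi(s-r)\lambda_r\,dr\ge d_nw_n\ge|f(s)|+G(s). \tag{12}$$

Define $Q^\pm$ by the densities $\mathcal E(\pm\int\lambda\,dB)_{s_0}$. They have conditional mean 1, because $\lambda$ is $\mathcal G_0$-measurable. Under $Q^\pm$, the process $B\mp\int\lambda\,ds$ is a Brownian motion, to which (11) applies. Together with (12), this gives

$$\pm E_{Q^\pm}[Y_{t+\sigma}-Y_t\mid\mathcal F_t]\ge0\qquad\text{for all stopping times }\sigma\le s_0 .$$

The observation after Proposition 5.3 completes the proof. $\square$

*Proof of Theorem 5.5.* i) With $\delta=t_{n+2}$, the covariance in the definition of $g_n$ equals $\int_{2\delta}^{3\delta}\varphi-\int_0^\delta\varphi$. Since $\varphi$ is monotone on $(0,s_0]$, its absolute value is at least $\delta|\varphi(2\delta)-\varphi(\delta)|$. By (6),

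$$g_n\ge c\int_\delta^{2\delta}|h(s)|\,\frac{ds}s .$$

As $|h|$ is bounded and monotone, divergence of the integral implies $(g_n)\notin\ell^2$.

Suppose that both $f$ and $-f$ belong to $\mathcal B$. By (a), $|f|=o(f^*+w)$. Since $f^*$ and $w$ are increasing, $f^*=o(w)$. By (b), the right-hand side of

$$2g_n\le(g_n-\bar f_n)^++(g_n+\bar f_n)^+$$

is then square-summable, a contradiction. So $\mathcal B$ and $-\mathcal B$ are disjoint. By (1), Proposition 3.2 and Lemma 5.6, $\mu^L$ is carried by $\{f_t\in\mathcal B\}$ and $\mu^M$ by $\{f_t\in-\mathcal B\}$.

ii) All local martingales in $(\mathcal F_t)$ are continuous. The increments of $Y$ are nondegenerate, so $X$ has no interval of constancy. Cherny [Chy08, proof of Theorem 1.1] shows that, given $\mathcal F_t$, the law of $Y-Y_t$ on $[t,T]$ has full support among the continuous paths starting at 0. In particular, $X$ stays within any given distance of $X_t$ with positive conditional probability. By [BPS15, Theorem 2.5], this implies (CPS).

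For each $t\in[0,T)$, Lemma 5.7 and Proposition 5.3 provide two investors who exchange one share at $t$. We index them by two copies of $[0,T)$ with Lebesgue measure. Then $\bar L_t=\bar M_t=t$. $\square$

**Example 5.8.** By Knight's theorem ([Kni92], see also [Che04]), under Assumption 5.4 the process $Y$ is an $(\mathcal F_t)$-semimartingale if and only if $\varphi'\in L^2(0,\infty)$. None of the following kernels, specified near 0, has this property. All of them satisfy (CPS), so consistent price systems cannot tell them apart.

| Kernel near 0 | Range | Equilibrium with trade |
|---|---|---|
| $s^{H-1/2}$ | $H\in(0,1)$, $H\ne1/2$ | never |
| $1+s^\gamma$ | $0<\gamma\le1/2$ | always |
| $(\log1/s)^\gamma$ | $\gamma\ne0$ | always |
| $\exp\big((\log1/s)^\gamma\big)$ | $0<\gamma<1$ | if and only if $\gamma<1/2$ |

In the last three rows the limiting Hurst index is $1/2$. The last row shows that this index alone does not decide whether the market can clear with trade. By Corollary 3.4, for these prices a strictly increasing volume requires infinitely many investors.
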